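# Adam Needs No Extra Step for Convex–Concave Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent–ascent diverges on $f(x,y)=xy$, and Adam is commonly believed to inherit this defect. Its theory for convex–concave problems therefore relies on an extragradient or optimistic step. We prove that this step is unnecessary. With small stepsizes and $\beta_2$ close to one, the last iterate of unmodified Adam drives the gradient to zero on every smooth convex–concave problem that has a saddle point. The result allows any momentum $\beta_1\in[0,1)$ and stochastic gradients with growing batches. It assumes neither bounded iterates nor bounded gradients. The cause is the lag of the second-moment estimate, which dissipates an explicit energy. Under an error bound, satisfied by all solvable bilinear games, we also obtain a complexity that is polynomial in all parameters. The effect disappears if the scaling is frozen, made scalar, or made monotone as in AMSGrad.

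## 1 Introduction

We study the saddle point problem (SPP)
$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y). \tag{1}
$$
In adversarial learning, the default method for (1) is Adam [14]. The theory of SPPs starts from a different fact: descent–ascent spirals away from the solution of a bilinear game, while the Extra Gradient method [15] converges. Cycling has also been observed for Adam, which led to its optimistic and extragradient versions [4, 10, 17].

Beznosikov, Alanov, Kovalev, Takáč and Gasnikov [2] analysed such versions for several scalings. In their proofs the extra step produces convergence, and the changing scaling is an error to be controlled. They single out the assumption of bounded iterates as a weakness of this theory. Their GAN experiments raise a further question, because removing the extra step changes the results very little.

*Can the scaling by itself make descent–ascent converge?* We show that it can.

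### 1.1 Our contribution and related works

**Convergence without an extra step.** Theorem 1 covers all smooth convex–concave problems with a solution. The method is the original Adam, including momentum and bias correction, run simultaneously by both players. For $\beta_2$ close enough to one, its last iterate satisfies
$$
\|\nabla f(x_T,y_T)\|=\mathcal O\Big(\frac{1}{\ln T+(1-\beta_2)T}\Big).
$$
The admissible range contains the choice $\beta_2=1-1/T$ of [2], and also choices that give a rate $T^{-\kappa}$. To our knowledge, no such guarantee was known for Adam even on bilinear games.

**No boundedness assumptions.** The proof lets the iterates drift away from the solution. It shows that they lose energy too quickly for the drift to matter. The main tool is a property of monotone flows that does not involve the Lipschitz constant (Lemma 2).

**Constant parameters.** Theorem 2 treats parameters that do not depend on the horizon. Under an error bound, the gradient decreases linearly to the level of Adam's stabilizing constant and stays there forever.

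**Necessity.** Proposition 1 shows that the scaling cannot be replaced by a fixed, scalar or AMSGrad one.

**Main competitors.** Table 1 lists the closest results.

| Method | Reference | Class | Extra or optimistic step | Additional assumptions | Output |
|---|---|---|---|---|---|
| Optimistic AdaGrad | [16] | Minty | yes | bounded gradients and iterates | random iterate |
| Extra Gradient AMSGrad | [6] | Minty | yes | bounded gradients and iterates | random iterate |
| Extra Adam | [2] | convex–concave | yes | bounded gradients and iterates | average |
| Adam | Theorem 1 | convex–concave | no | growing batches | last iterate |
| Adam | Theorem 2 | convex–concave | no | error bound, small gradient errors | every iterate |

*Table 1: Guarantees for scaled methods without strong convexity.*

Feng, Ou and Wang [7] study the local behaviour of Adam in zero-sum games through differential equations. The effect found here vanishes in the linearization at a solution. Other ways to avoid the extra step modify the method, by negative momentum [11, 20] or negative stepsizes [19]. For minimization, see [1, 5, 21] on convergence of Adam and RMSProp, and [18] on divergence and AMSGrad. In minimization the unscaled method already converges, whereas here it does not.

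**Borrowed tools.** Monotonicity of the gradient norm is standard for monotone flows [3] and underlies the last-iterate analysis of Extra Gradient [12, 13]. Our energy has the half-quadratic form of [9]. The proof of Lemma 2 uses the rising sun and Calderón–Zygmund stopping arguments [8].

## 2 Problem Setup and Assumptions

Let $z=(x,y)$, $d=d_x+d_y$ and $F(z)=(\nabla_xf(z),-\nabla_yf(z))$. The norm $\|\cdot\|$ is Euclidean, and $\|z\|_D^2=\langle z,Dz\rangle$. Squares, roots and absolute values of vectors are taken coordinatewise.

**Assumption 1 (Convexity–concavity).** For all $z,z'$ we have $\langle F(z)-F(z'),z-z'\rangle\ge0$. The solution set $Z^*=F^{-1}(0)$ contains a point $z^*$.

**Assumption 2 (Smoothness).** The operator $F$ is $L$-Lipschitz.

**Assumption 3 (Bounded variance).** At iteration $t$ the oracle returns $\hat g_t=F(z_t)+\xi_t$ with $\mathbb E\|\xi_t\|^2\le\sigma^2/b_t$, where $b_t$ is the batch size.

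Only these properties of $F$ are used, so the results also hold for general monotone equations.

## 3 Scaling without the Extra Step

**Algorithm 1** (Adam descent–ascent)

> **Input:** $z_0$, stepsizes $\gamma_t>0$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$, $e>0$.
>
> **For** $t=0,1,2,\dots$
>
> 1. Query $\hat g_t$ at $z_t$.
> 2. Set $m_t=\dfrac{\sum_{j=0}^t\beta_1^j\hat g_{t-j}}{\sum_{j=0}^t\beta_1^j}$ and $v_t=\dfrac{\sum_{j=0}^t\beta_2^j\hat g_{t-j}^2}{\sum_{j=0}^t\beta_2^j}$.
> 3. Set $a_t=\sqrt{v_t}$ and $D_t=\operatorname{diag}(a_t)+eI$.
> 4. Set $z_{t+1}=z_t-\gamma_tD_t^{-1}m_t$.

For $\beta_2<1$ this is exactly the method of [14]. Put $\alpha_t=1/\sum_{j=0}^t\beta_2^j$. Then $v_t=(1-\alpha_t)v_{t-1}+\alpha_t\hat g_t^2$, or equivalently
$$
(1-\alpha_t)(a_t^2-a_{t-1}^2)=\alpha_t(\hat g_t^2-a_t^2). \tag{2}
$$
Since $\alpha_t=1-\beta_2+\beta_2^{t+1}\alpha_t$, we also have
$$
\max\Big\{\frac1{t+1},\,1-\beta_2\Big\}\le\alpha_t\le\frac1{t+1}+1-\beta_2. \tag{3}
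$$

Write $g_t=F(z_t)$, $\Delta_t=g_{t+1}-g_t$ and $\rho_t=\|m_t-g_t\|$. We call $r_t=|g_t|-a_t$ the *lag*, and put $M_t=|g_t|+a_t$. The energy is
$$
V_t=\sum_{i=1}^dE(g_{t,i},a_{t,i}),\qquad E(g,a)=\frac{g^2}{a+e}+\int_0^a\frac{s^2}{(s+e)^2}\,ds .
$$
For fixed $g$, the function $E(g,\cdot)$ is minimized at $a=|g|$. So, with exact gradients, the update of $v_t$ decreases the energy. By monotonicity, a step along $-D_t^{-1}g_t$ does not increase it to first order.

**Lemma 1.** Let Assumption 1 hold, and let $Q_{t,i}=r_{t,i}^2M_{t,i}/(M_{t,i}+e)^2$. If $\alpha_{t+1}\le1/2$, then
$$
V_{t+1}\le V_t-\frac{\alpha_{t+1}}{16}\sum_{i=1}^dQ_{t+1,i}+\frac{2\rho_t\|\Delta_t\|+\|\Delta_t\|^2+7\alpha_{t+1}\|\xi_{t+1}\|^2}{e}.
$$

Thus any lag costs energy. A trajectory could avoid this cost only by keeping every $|g_{t,i}|$ nearly constant, for instance by switching signs abruptly. Lemma 2 in Appendix A shows that a monotone flow cannot do so for long. This leads to the main result.

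**Theorem 1.** Let Assumptions 1–3 hold. Fix $e>0$, $\beta_1\in[0,1)$, $\gamma>0$, $p\in(1/2,1)$, $q>2(1-p)$ and $\delta\in(0,1)$. There are $\kappa>0$ and $C<\infty$, depending only on these numbers and on $d,L,\sigma,\|z_0-z^*\|$, with the following property.

Let $T\ge C$, and run Algorithm 1 with
$$
1-T^{\kappa-1}\le\beta_2\le1,\qquad b_t\ge(t+1)^q,
$$
and with either $\gamma_t\equiv\gamma T^{-p}$ or $\gamma_t=\gamma(t+1)^{-p}$. Then, with probability at least $1-\delta$,
$$
\|\nabla f(x_T,y_T)\|\le\frac{C}{\ln T+(1-\beta_2)T}.
$$
For exact gradients the bound is deterministic.

**Corollary 1.** In the setting of Theorem 1:

- the choice $\beta_2=1-T^{\kappa-1}$ gives the rate $\mathcal O(T^{-\kappa})$;
- the choice $\beta_2=1-1/T$ gives the rate $\mathcal O(1/\ln T)$, with no parameter depending on the problem;
- for $\beta_2=1$ and $\gamma_t=\gamma(t+1)^{-p}$, a single infinite run satisfies $\|\nabla f(x_t,y_t)\|=\mathcal O(1/\ln t)$ almost surely.

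**Discussion.**

- With $\beta_2=1-1/T$, the convex–concave result for Adam in [2] uses an extra step, averaging, bounded gradients and bounded iterates. None of the four is needed for convergence.
- The exponent $q$ can be arbitrarily small if $p$ is close to one. We make no claim for a fixed batch size, or under the Minty condition alone.
- The theorem does not say that Adam is fast. Our $\kappa$ is very small in high dimension, while the last iterate of deterministic Extra Gradient has rate $T^{-1/2}$ [13].

## 4 Constant Parameters

We now fix all parameters and obtain a bound for all times. Let $\operatorname{dist}_\infty$ denote distance in the maximum norm, and let $c_0=10^{-10}$. The numerical constants are not optimized.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\Omega\ge e/L$. Run Algorithm 1 with
$$
0<1-\beta_2\le\frac{c_0(1-\beta_1)e^2}{L^2\Omega^2},\qquad \gamma_t\equiv\gamma\le\frac{(1-\beta_2)e}{8L\sqrt d},
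$$
and with arbitrary errors $\|\xi_t\|\le\gamma L\sqrt d$. Suppose that $\operatorname{dist}_\infty(z_t,Z^*)\le\Omega$ whenever $\|F(z_t)\|_1\le2\|F(z_0)\|_1+102de$. Then, for all $t\ge0$,
$$
\|F(z_t)\|_1\le3\exp\Big(-\frac{c_0\gamma^2t}{(1-\beta_2)\Omega^2}\Big)\|F(z_0)\|_1+102\,de .
$$
The same bound holds for alternating updates with exact gradients, where $\nabla_yf$ is evaluated at $(x_{t+1},y_t)$.

**Corollary 2.** Let Assumptions 1 and 2 hold, with exact gradients. Suppose that $\operatorname{dist}_\infty(z,Z^*)\le\Omega$ for all $z$ with $\|F(z)\|_1\le3\|F(z_0)\|_1$. For every $\beta_1\in[0,1)$ and $0<\varepsilon\le\|F(z_0)\|_1$, there are constants $e,\beta_2,\gamma$ for which Algorithm 1 satisfies $\|F(z_t)\|_1\le\varepsilon$ for all $t\ge T_\varepsilon$, where
$$
T_\varepsilon=\mathcal O\Big(\frac{d^5L^4\Omega^4}{(1-\beta_1)\varepsilon^4}\ln\frac{6\|F(z_0)\|_1}{\varepsilon}\Big).
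$$

The hypothesis of Corollary 2 concerns the problem and not the trajectory. It holds in each of the following cases.

- The function $f$ is quadratic, for example bilinear of any rank. Take $\Omega=3\|F(z_0)\|_1/\mu$, where $\mu$ is the least nonzero singular value of $\nabla^2f$.
- The function $f$ is $\mu$-strongly convex–strongly concave. Take the same $\Omega$.
- We have $\|\nabla f(z)\|\to\infty$ as $\|z\|\to\infty$.

## 5 The Bilinear Example

The simplest game shows which features of these results cannot be removed.

**Proposition 1.** Let $f(x,y)=xy$ on $\mathbb R^2$, with $z_0\ne0$, $\beta_1=0$ and exact gradients.

1. Suppose that $D_t$ is replaced by a fixed positive diagonal matrix, by positive multiples of $I$, or by the AMSGrad matrix $\operatorname{diag}(\max_{j\le t}a_j)+eI$. Then $z_t\not\to0$ for every sequence of positive stepsizes.
2. Algorithm 1 with a constant stepsize has $z_t\not\to0$.
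3. Algorithm 1 with $\beta_2=1$ never satisfies $\|F(z_t)\|=o(1/\ln t)$.

By part 1, the correction that repairs Adam in online minimization [18] destroys its convergence here. By part 2, some residual term is necessary in Theorem 2. This also reconciles our results with the observed cycling: the oscillations persist, but suitable parameters make them arbitrarily small. By part 3, the last rate in Corollary 1 is sharp.

## Appendix A. Technical Lemma

**Lemma 2.** Let $G:\mathbb R^d\to\mathbb R^d$ be monotone and Lipschitz, with $G(w^*)=0$. Let $w'=-G(w)$ on $[0,W]$. If $a\in\mathbb R^d_{\ge0}$ and $W\|a\|>16\|w(0)-w^*\|$, then
$$
\frac1W\int_0^W\big\|\,|G(w(s))|-a\,\big\|\,ds\ge\eta\|a\|,\qquad \eta=10^{-5}(20\sqrt d)^{-3d-1}.
$$

**Proof.** Rescaling $G$ and time, we may assume $\|a\|=1$. Put $u(s)=G(w(s))$ and $\psi(s)=\|\,|u(s)|-a\|$. Let $u_J$ be the mean of $u$ over an interval $J$.

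By monotonicity, the distance between two solutions of the equation is nonincreasing. Hence $\|w(s)-w^*\|$, $\|w(s+k)-w(s)\|$ and $\|u(s)\|$ are nonincreasing in $s$. In particular,
$$
\text{shifting } J \text{ to the left does not decrease } \|u_J\|. \tag{4}
$$
Suppose, for a contradiction, that $\int_0^W\psi<\eta W$.

*A good endpoint.* Let $s_*$ minimize $\int_0^s(\psi-2\eta)$ over $[0,W]$. The minimum is below $-\eta W$, so $s_*>W/2$. By minimality, the mean of $\psi$ on every interval $I_k=[s_*-k,s_*]$ is at most $2\eta$. Also, $\psi\le4\eta$ somewhere in $[0,W/4]$. Therefore $\|u\|\le1+4\eta$ on $[W/4,W]$.

*A gap between coordinates.* One of the $d+1$ intervals $\big((20\sqrt d)^{-j-1},(20\sqrt d)^{-j}\big)$, $0\le j\le d$, contains no coordinate of $a$. Let $\theta$ be its right endpoint. Then
$$
\sum_{i:\,a_i\ge\theta}a_i^2\ge1-\frac{\theta^2}{400},\qquad \eta\le\frac{10^{-5}\theta^3}{\sqrt d}. \tag{5}
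$$
Call $J\subset[W/4,W]$ *straight* if $\|u_J\|^2\ge1-\theta^2/200$. On a straight interval,
$$
\frac1{|J|}\int_J\|u-u_J\|^2\le(1+4\eta)^2-1+\frac{\theta^2}{200}\le\frac{\theta^2}{100}. \tag{6}
$$

Since $\psi(s_*)\le2\eta$, the interval $I_k$ is straight for small $k$. Let $k_0\le W/4$ be maximal such that $I_k$ is straight for all $k\le k_0$, and put $I=I_{k_0}$. By (4), every subinterval of $I$ is straight.

*Large coordinates rarely have the minority sign.* Fix $i$ with $a_i\ge\theta$. Replacing $u_i$ by $-u_i$ if necessary, assume that $S=\{s\in I:u_i(s)<0\}$ has measure at most $|I|/2$. Let $B=\{s\in I:|u_i(s)|\le\theta/2\}$. Since $\psi\ge\theta/2$ on $B$, we have $|B|\le4\eta|I|/\theta$.

Bisect $I$ repeatedly. Every point of $S$ lies in a dyadic interval where $S$ has density above $1/2$. The parent of the first such interval has density in $(1/4,1/2]$. Thus the maximal dyadic intervals $J$ with density in $(1/4,1/2]$ cover $S$, and their interiors are disjoint.

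Suppose that one of them has $|B\cap J|<|J|/8$. Then each of the inequalities $u_i<-\theta/2$ and $u_i>\theta/2$ holds on at least an eighth of $J$. The variance of $u_i$ on $J$ is then at least $\theta^2/32$, contrary to (6).

Hence $|S\cap J|\le4|B\cap J|$ for all these $J$, and $|S|\le16\eta|I|/\theta$. As $|u_i|\le2$ on $I$,
$$
|(u_I)_i|\ge a_i-2\eta-4|S|/|I|\ge a_i-66\eta/\theta .
$$

*Conclusion.* Summing the squares and using (5), we get
$$
\|u_I\|^2\ge1-\frac{\theta^2}{400}-\frac{132\sqrt d\,\eta}{\theta}>1-\frac{\theta^2}{200}.
$$
The inequality is strict, so continuity forces $k_0=W/4$. Then
$$
W/8\le\|w(s_*)-w(s_*-W/4)\|\le2\|w(0)-w^*\|,
$$
which contradicts the hypothesis. $\square$

## Appendix B. Missing Proofs

### B.1 Proof of Lemma 1

First change $g_t$ to $g_{t+1}$ with $a_t$ fixed. Monotonicity gives $\langle\Delta_t,D_t^{-1}m_t\rangle\le0$. So the energy changes by
$$
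2\langle\Delta_t,D_t^{-1}g_t\rangle+\|\Delta_t\|^2_{D_t^{-1}}\le\big(2\rho_t\|\Delta_t\|+\|\Delta_t\|^2\big)/e .
$$

Next change $a_t$ to $a_{t+1}$. Fix a coordinate, and denote its old and new values by $a$ and $a'$. Let $g,\hat g,\xi,r,M,Q,\alpha$ refer to time $t+1$. It remains to show
$$
E(g,a)-E(g,a')\ge\alpha Q/16-7\alpha\xi^2/e. \tag{7}
$$
Note that $Q\le r^2/(4e)$. If $a'=0$, then $a=\hat g=0$ and $|r|=|\xi|$, so (7) holds. Otherwise put $\Pi=(g^2-a'^2)(\hat g^2-a'^2)$. By (2),
$$
E(g,a)-E(g,a')=\int_a^{a'}\frac{g^2-s^2}{(s+e)^2}ds\ge\frac{(g^2-a'^2)(a'-a)}{(a+e)(a'+e)}=\frac{\alpha}{1-\alpha}\cdot\frac{\Pi}{(a+a')(a+e)(a'+e)}.
$$

*Case $|\xi|\le|r|/2$.* Here $\Pi\ge r^2M^2/4$. Since $a\le\sqrt2a'$, we have $(a+a')(a+e)(a'+e)\le4M(M+e)^2$. This gives (7).

*Case $|\xi|>|r|/2$.* Here $Q\le\xi^2/e$, which settles the case $\Pi\ge0$. If $\Pi<0$, then $l<a'<h$, where $\{l,h\}=\{|g|,|\hat g|\}$ and $h-l\le|\xi|$. Therefore
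$$
|\Pi|\le2a'(a'-l)(h-a')\big(2a'+(h-a')\big)\le3a'^2\xi^2 .
$$
Since $(a+a')(a+e)(a'+e)\ge ea'^2$, the energy increases by at most $6\alpha\xi^2/e$. Again (7) follows. $\square$

### B.2 Proof of Theorem 1 and Corollary 1

Put $\tau_t=(t+1)^{-p}$. Fix $\nu$ with $0<\nu<\min\{2p-1,\ 1-p,\ p+q/2-1\}$, and let $\omega=\nu/16$. We will choose $\kappa\le\omega$.

By Assumption 3 and Markov's inequality, there is a $K$ independent of $T$ such that, with probability at least $1-\delta$,
$$
\sum_{t=0}^T(t+1)^\nu\tau_t\big(\|\xi_t\|+\|\xi_t\|^2\big)\le K. \tag{8}
$$
The rest of the proof is deterministic given (8). The letters $c,C$ denote positive constants that depend on $K$ and the data in the theorem, but not on $T$, $\beta_2$ or $\kappa$. We take $T$ large. By (3), we have $\alpha_t\le C\tau_t$ for $t\le T$, and $\alpha_t\le1/2$ for $t\ge2$.

**Step 1: the energy is bounded.** The update and the definition of $m_t$ give
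$$
\|z_{t+1}-z_t\|\le\gamma_t\big(\sqrt{V_t/e}+\rho_t/e\big),\qquad \rho_{t+1}\le\beta_1(\rho_t+\|\Delta_t\|)+\|\xi_{t+1}\|.
$$
Consequently,
$$
\rho_{t+1}\le\beta_1(1+L\gamma_t/e)\rho_t+L\gamma_t\sqrt{V_t/e}+\|\xi_{t+1}\|.
$$
The coefficient of $\rho_t$ exceeds $\bar\beta=(1+\beta_1)/2$ for at most $C$ values of $t$. Define
$$
Y_t=\max\{1,V_0,\dots,V_t\},\qquad \chi_t=\sum_{j=0}^t\bar\beta^j(\tau_{t-j}+\|\xi_{t-j}\|),\qquad \pi_t=\tau_t(\chi_t+\chi_t^2).
$$
Unrolling the recursion yields
$$
\rho_t\le C\sqrt{Y_t}\,\chi_t,\qquad \|z_{t+1}-z_t\|\le C\sqrt{Y_t}\,\tau_t(1+\chi_t). \tag{9}
$$
The weights $(t+1)^\nu\tau_t$ decrease, and $\nu<2p-1$. Thus (8), with Cauchy–Schwarz applied to $\chi_t^2$, implies
$$
\sum_{t\le T}(t+1)^\nu\pi_t\le C. \tag{10}
$$

Since $\tau_t\le\chi_t$, Lemma 1 and (9) give $Y_{t+1}\le Y_t(1+C\pi_t+C\pi_{t+1})$ for $t\ge1$. Also $Y_1\le C$, so $V_t\le C$ for all $t\le T$.

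The integral term of $E$ now bounds $a_t$, and the first term then bounds $g_t$. Hence $|r_{t,i}|\le M_{t,i}\le C$, and Lemma 1 becomes
$$
V_{t+1}\le V_t-c\,\alpha_{t+1}\|r_{t+1}\|^3+C(\pi_t+\pi_{t+1}),\qquad t\ge1. \tag{11}
$$
In particular, $\sum_{t=2}^T\alpha_t\|r_t\|^3\le C$.

**Step 2: the lag controls the drift.** If $t\ge2$ and $a_{t,i}<a_{t-1,i}$, then (2) gives
$$
a_{t-1,i}-a_{t,i}\le2\alpha_t(a_{t,i}-|\hat g_{t,i}|)\le2\alpha_t(|r_{t,i}|+|\xi_{t,i}|).
$$
The total increase of a bounded sequence exceeds its total decrease by at most a constant. Therefore
$$
\sum_{l=1}^t\|a_l-a_{l-1}\|_1\le C+C\sum_{l=2}^t\alpha_l\|r_l\|.
$$

Let $\Phi_t=(1+\|z_t-z^*\|_{D_t}^2)^{1/2}$. Since $\langle g_t,z_t-z^*\rangle\ge0$,
$$
\big(1+\|z_{t+1}-z^*\|^2_{D_t}\big)^{1/2}\le(\Phi_t^2+\gamma_t^2V_t)^{1/2}+\gamma_t\rho_t/\sqrt e\le\Phi_t+C\pi_t .
$$
Moreover, $D_{t+1}\preccurlyeq(1+\|a_{t+1}-a_t\|_1/e)D_t$. Together these estimates give
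$$
\|z_t-z^*\|\le C\exp\Big(C\sum_{l=2}^t\alpha_l\|r_l\|\Big). \tag{12}
$$

**Step 3: blocks.** Put $n_0=\lceil T^{(1+p)/2}\rceil$ and $n_j=n_{j-1}+\lceil1/\alpha_{n_{j-1}}\rceil$. Let $J$ be the last index with $n_J<T$. Block $j$ consists of the indices $n_{j-1}<t\le n_j$.

The sequence $1/\alpha_t$ increases by at most one per step. Hence $\alpha_{n_{j-1}}/3\le\alpha_t\le\alpha_{n_{j-1}}$ on block $j$, and the sum of $\alpha_t$ over the block lies in $[1/3,2]$. With $N=\ln T+(1-\beta_2)T$, inequality (3) gives
$$
cN\le J+1\le CN\le CT^{\omega}. \tag{13}
$$
Within a block, the stepsizes differ by a factor of at most two. By (3) and (10), for $t\ge n_0$,
$$
\tau_t+\frac{\alpha_t}{\gamma_t}+\sum_{l=n_0}^T\pi_l\le CT^{-8\omega}. \tag{14}
$$
Let $U_j=V_{n_j}$, and let $\lambda_j^3$ be the mean of $\|r_t\|^3$ on block $j$. By (11),
$$
U_j\le U_{j-1}-c\lambda_j^3+CT^{-8\omega}. \tag{15}
$$

**Step 4: small lag implies small energy.** We claim that
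$$
\|z_t-z^*\|\le T^\omega\ \text{ on block } j\quad\Longrightarrow\quad U_j\le C(\lambda_j+T^{-\omega})^2. \tag{16}
$$

Let $k=\lceil T^{2\omega}/\gamma_{n_j}\rceil$. By (14), the block has more than $k$ indices. So it contains a window of $k$ consecutive indices on which the mean of $\|r_t\|$ is at most $2\lambda_j$. The sum $W$ of the stepsizes in this window lies in $[T^{2\omega},3T^{2\omega}]$.

Let $a$ and $D$ be the values of $a_t$ and $D_t$ at the first index of the window. Throughout the window, (14) gives
$$
\|a_t-a\|^2\le\|a_t^2-a^2\|_1\le C\sum_{l\in\text{window}}\alpha_l(1+\|\xi_l\|^2)\le CT^{-6\omega}.
$$

Let $z(s)$, $s\in[0,W]$, interpolate the iterates linearly, taking time $\gamma_t$ to go from $z_t$ to $z_{t+1}$. On that piece, the defect $\phi=z'+D^{-1}F(z)$ satisfies
$$
\|\phi\|\le C\big(\|z_{t+1}-z_t\|+\|a_t-a\|+\rho_t\big).
$$
By (9) and (14), it follows that $\int_0^W\|\phi\|\le CT^{-\omega}$.

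Let $\zeta'=-D^{-1}F(\zeta)$ with $\zeta(0)=z(0)$. Monotonicity gives
$$
\frac12\frac{d}{ds}\|z-\zeta\|_D^2\le\|\phi\|_D\|z-\zeta\|_D ,
$$
so $\|z-\zeta\|\le CT^{-\omega}$ on $[0,W]$. Each step in the window has length at most $CT^{-8\omega}$. Hence
$$
\frac1W\int_0^W\big\|\,|F(\zeta(s))|-a\,\big\|\,ds\le4\lambda_j+CT^{-\omega}.
$$

Apply Lemma 2 to $w=D^{1/2}\zeta$, the operator $G(w)=D^{-1/2}F(D^{-1/2}w)$ and the vector $D^{-1/2}a$. Recall that $eI\preccurlyeq D\preccurlyeq CI$. If the hypothesis of the lemma fails, then $\|a\|\le CT^\omega/W\le CT^{-\omega}$. If it holds, then $\|a\|\le C(\lambda_j+T^{-\omega})$.

Now choose $t$ in the window with $\|r_t\|\le2\lambda_j$. Then
$$
V_t\le(\|g_t\|^2+\|a_t\|^2)/e\le C(\lambda_j+T^{-\omega})^2 .
$$
By (11), $U_j\le V_t+CT^{-8\omega}$. This proves (16).

**Step 5: induction.** Whenever the hypothesis of (16) holds, (13), (15) and (16) give
$$
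U_j+c_1U_j^{3/2}\le U_{j-1}+C_1(j+1)^{-3} \tag{17}
$$
for some constants $c_1,C_1$. Choose a constant $A\ge U_0$ with $c_1A^{3/2}\ge6A+C_1$. We show that $U_j\le A/(j+1)^2$ for all $j\le J$.

Assume this for all indices below $j$. For $1\le m<j$, summing (15) gives
$$
\sum_{m<i\le\min\{2m,j\}}\lambda_i^3\le C(U_m+mT^{-8\omega})\le C/m^2 .
$$
By Hölder's inequality, the sum of the $\lambda_i$ over this range is at most $C$. Taking $m=1,2,4,\dots$ and using $\lambda_1\le C$, we obtain $\sum_{i\le j}\lambda_i\le C\ln(j+1)$.

The contribution of block $i$ to the sum in (12) is at most $2\lambda_i$. Before the first block we have $\sum_{t\le n_0}\alpha_t\le C\ln T$. So Hölder's inequality and Step 1 give $\sum_{t=2}^{n_0}\alpha_t\|r_t\|\le C(\ln T)^{2/3}$. Thus, on block $j$,
$$
\|z_t-z^*\|\le C\exp\big(C(\ln T)^{2/3}\big)(j+1)^{C_2},
$$
where $C_2\ge1$ does not depend on $\kappa$.

Set $\kappa=\omega/(2C_2)$. Since $j+1\le C(\ln T+T^\kappa)$, the last bound is at most $T^\omega$ for large $T$. Hence (17) applies. Using $j^{-2}-(j+1)^{-2}\le6(j+1)^{-3}$, we get
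$$
U_j+c_1U_j^{3/2}\le\frac{A}{(j+1)^2}+\frac{c_1A^{3/2}}{(j+1)^3}.
$$
The left side is increasing in $U_j$, which completes the induction.

Finally, (11), (13) and (14) give
$$
\|g_T\|^2\le CV_T\le C(U_J+T^{-8\omega})\le C/N^2 .
$$
This proves the theorem and the first two parts of Corollary 1.

In the third part, the run does not depend on $T$. The infinite version of the sum in (8) has finite expectation. So, almost surely, a single $K$ works for all $T$. $\square$

### B.3 Proof of Theorem 2

Put $\alpha=1-\beta_2$ and $\ell=\gamma L\sqrt d$. The hypotheses give $\ell\le\alpha e/8$ and $\alpha\le c_0(1-\beta_1)$. Let $u_t=D_t^{-1}m_t$ and $k=\lceil2\Omega/\gamma\rceil$. Then $16/\alpha\le k\le3\Omega/\gamma$.

**Step 1: tracking.** We show by induction that
$$
\rho_t\le\frac{\ell}{1-\beta_1}\le\frac e8,\qquad \|r_t\|_\infty\le\frac e4,\qquad \|u_t\|_\infty\le1,\q\quad \|\Delta_t\|\le\ell. \tag{18}
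$$
The bounds at earlier times give $\|\hat g_{t-j}-g_t\|\le(j+1)\ell$.

The weights in $m_t$ and $v_t$ are geometric distributions conditioned on $j\le t$. This conditioning only lowers the moments of $j+1$. Hence $\rho_t\le\ell/(1-\beta_1)$, and Minkowski's inequality gives $|r_{t,i}|\le\sqrt2\ell/\alpha\le e/4$. It follows that $|m_{t,i}|\le a_{t,i}+e$, which gives the last two bounds.

For alternating updates, apply this argument to the $x$-coordinates first. It gives $\|x_{t+1}-x_t\|\le\gamma\sqrt d$, so the error in the $y$-gradient is at most $\ell$. Alternation is therefore a special case of the allowed errors.

From (18) we obtain, coordinate by coordinate,
$$
\|g_t\|_1-\tfrac54de\le V_t\le2\|g_t\|_1+\tfrac14de,\qquad \langle g_t,u_t\rangle\ge\|g_t\|_1-2de. \tag{19}
$$

**Step 2: variation costs energy.** Define
$$
h_{t,i}=\operatorname{sign}(g_{t,i})\max\{a_{t,i}-e/2,\,0\}.
$$
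Then $\|h_t-g_t\|_\infty\le e$. If $h_{t,i}\ne0$, then $|g_{t,i}|>e/4>\ell$, so this coordinate has the same sign at the adjacent times.

Fix $t\ge k$ and a coordinate where $h_{t+1,i}\neq h_{t,i}$. Use the notation of B.1, but write $\alpha'=\alpha_{t+1}\le2\alpha$. We have $\max\{a,a'\}>e/2$. Therefore $|\hat g|+a'\le3(a+a')$ and $M\ge a'\ge e/3$. By (2),
$$
|h_{t+1,i}-h_{t,i}|\le|a'-a|\le6\alpha'(|r|+|\xi|).
$$
Consequently,
$$
\frac{|h_{t+1,i}-h_{t,i}|^2}{M+e}\le288\alpha'^2Q+\frac{72\alpha'^2\xi^2}{e}.
$$

By (18) and (19), $\sum_i(M_{t+1,i}+e)\le2V_{t+1}+4de$. Lemma 1 and Cauchy–Schwarz now give, for $t\ge k$,
$$
V_{t+1}\le V_t+P-\frac{\|h_{t+1}-h_t\|_1^2}{10^4\alpha(2V_{t+1}+4de)},\qquad P=\frac{7\ell^2}{(1-\beta_1)e}. \tag{20}
$$
The weaker bound $V_{t+1}\le V_t+P$ holds for all $t\ge1$.

**Step 3: a large gradient must vary.** Let $t\ge k$, and suppose that $\|z_t-\bar z\|_\infty\le\Omega$ for some $\bar z\in Z^*$. Put $t'=t+k$ and $H=\sum_{j=t}^{t'-1}\|h_{j+1}-h_j\|_1$.

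For $t\le j<t'$ we have $\|g_j-g_{t'}\|_1\le H+2de$. So (18) and (19) give
$$
\langle g_{t'},u_j\rangle\ge\|g_{t'}\|_1-2H-6de .
$$
By monotonicity,
$$
0\le\langle g_{t'},z_{t'}-\bar z\rangle\le\Omega\|g_{t'}\|_1-\gamma k\big(\|g_{t'}\|_1-2H-6de\big).
$$
Since $\gamma k\ge2\Omega$, we get $\|g_{t'}\|_1\le4H+12de$. Thus $V_{t'}\le8H+25de$.

Let $\bar V=V_t+kP$, which bounds $V_j$ for $t\le j\le t'$. Summing (20) gives
$$
V_{t'}\le\bar V-\frac{H^2}{10^4\alpha k(2\bar V+4de)}.
$$
If $\bar V\ge100de$, then either $V_{t'}\le\bar V/2$ or $H\ge\bar V/32$. With $\theta=(3\cdot10^7\alpha k)^{-1}$, we conclude that in all cases
$$
V_{t+k}\le\max\{100de,\ (1-\theta)(V_t+kP)\}. \tag{21}
$$

**Step 4: iteration.** The condition on $\beta_2$ gives
$$
\frac{kP}{\theta}\le\frac{189\cdot10^7\,\alpha dL^2\Omega^2}{(1-\beta_1)e}\le\frac{de}{4}.
$$
By (18) and (19), $V_1\le2\|g_0\|_1+de/2$. Hence $V_t\le2\|g_0\|_1+de$ for $t\le k$. We claim that
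$$
V_{nk}\le2(1-\theta)^{n-1}\|g_0\|_1+100de,\qquad n\ge1 .
$$
If this holds for $n$, then (19) gives $\|g_{nk}\|_1\le2\|g_0\|_1+102de$. So $\operatorname{dist}_\infty(z_{nk},Z^*)\le\Omega$, and (21) gives the claim for $n+1$.

For $n\ge0$ and $nk\le t\le(n+1)k$, we therefore have
$$
\|g_t\|_1\le2(1-\theta)^{n-1}\|g_0\|_1+102de\le3\exp(-\theta t/k)\|g_0\|_1+102de .
$$
Finally, $\theta/k\ge c_0\gamma^2/(\alpha\Omega^2)$. $\square$

### B.4 Proof of Corollary 2

Take $e=\varepsilon/(204d)$. Since $\varepsilon\le\|F(z_0)\|_1\le dL\Omega$, we have $e\le L\Omega$. The distance hypothesis of Theorem 2 also holds, because $102de=\varepsilon/2\le\|F(z_0)\|_1$.

Choose $1-\beta_2$ and $\gamma$ as large as that theorem allows. The residual term is $\varepsilon/2$, and the coefficient of $-t$ in the exponent is $c_0^2(1-\beta_1)e^4/(64dL^4\Omega^4)$. This gives the stated $T_\varepsilon$. $\square$

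### B.5 Proof of Proposition 1

Here $\langle F(z),z\rangle=0$ and $\|F(z)\|=\|z\|$. Therefore, for every positive diagonal $D_t$,
$$
\|z_{t+1}\|^2_{D_t}=\Big(1+\frac{\gamma_t^2}{\det D_t}\Big)\|z_t\|^2_{D_t}. \tag{22}
$$
In particular, $z_t$ is never zero.

1. For scalar $D_t$, the norm $\|z_t\|$ increases. In the other two cases $D_{t+1}\succcurlyeq D_t$, so $\|z_t\|_{D_t}$ increases. But $z_t\to0$ would make $D_t$ bounded, and hence $\|z_t\|_{D_t}\to0$.

2. If $z_t\to0$, then $D_t\to eI$. By (22), the ratio $\|z_{t+1}\|^2/\|z_t\|^2$ then tends to $1+\gamma^2/e^2>1$, a contradiction.

3. Suppose that $\|z_t\|=o(1/\ln t)$. Since $v_t$ is the mean of $g_0^2,\dots,g_t^2$, we also have $\|a_t\|=o(1/\ln t)$. From $a_{t+1}\ge(1-\alpha_{t+1})a_t$ we get
$$
D_{t+1}\succcurlyeq\Big(1-\frac{o(1)}{t\ln t}\Big)D_t .
$$
Then (22) gives $\|z_t\|^2_{D_t}\ge(\ln t)^{-o(1)}$, a contradiction. $\square$
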